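# Contractual Reinforcement Learning in Any Model Class: The Invisible Hand Does the Exploring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contractual reinforcement learning, a principal learns how to pay a far-sighted agent who knows the environment and acts in it on her behalf. Existing guarantees grow with the number of states, and in ordinary reinforcement learning this dependence can be removed only under structural conditions such as low rank or coverability. We show that contractual reinforcement learning needs no such condition. Given one preliminary contract for each action at each state, the principal achieves regret of order $\sqrt{T\log|\mathcal M|}$ for *every* finite model class $\mathcal M$, and $\tilde O(d\sqrt T)$ for every Lipschitz class with $d$ parameters. Costs are unknown, actions may be hidden, initial states are adversarial, and the benchmark is the best randomized history-dependent contract. The dependence on $T$ and $|\mathcal M|$ is optimal. Delegation can therefore be exponentially better than control: on one class of horizon $H$, our principal finds a near-optimal contract in $\tilde O(H)$ episodes, while a learner who picks the actions herself needs $\Omega(3^H)$. We also show that the guarantee fails without preliminary contracts, without lotteries, or with an insufficiently precise agent.

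## 1 Introduction

> *"... it is a problem of the utilization of knowledge not given to anyone in its totality."*
>
> — F. A. Hayek, *The Use of Knowledge in Society*, 1945.

Hayek argued that prices put to use knowledge that no planner could collect. A platform that pays creators or freelancers is in the planner's position. Its workers know their trade, and the situations they may face are far too many for the platform to try one by one.

Wu, Chen, Wang, Wang and Xu [1] formalized this relationship as *contractual reinforcement learning* (RL). They treat the agent's foresight as an obstacle, which they overcome in tabular environments. The applications that motivate their model are not tabular, however, and large environments are hard even without an agent. For an arbitrary class of models, RL can require a number of episodes linear in the size of the class [12]. One would expect moral hazard to make matters worse. We show that the agent's foresight removes this barrier.

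**Contributions.** Our main result, Theorem 1, bounds the regret by the metric entropy of the model class. The number of states does not appear, and neither does any rank, eluder dimension, coverability coefficient or mixing constant. Table 1 summarizes the rates.

This does not follow from imitating an expert. The principal wants states where effort is cheap to motivate, and the agent may avoid exactly those states because they leave him less rent (Example 1). The proof instead splits each transition into the part common to all actions and the remainder.

- The common part is sampled whatever the agent does, so it needs no exploration.
- The remainder affects the agent's current choice. We show that his choices at one state certify his continuation values on this remainder, however deep the future is (Lemma 2).
- These choices can be learned by a search whose progress does not depend on the dimension of the contract space (Lemma 1).

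The results are statistical: the algorithm maintains a distribution over a cover of the class and is not claimed to be computationally efficient. It uses lotteries and history-dependent payments. It applies to the exactly rational agent of [1], and tolerates only very small departures from rationality. Theorem 3 shows that both lotteries and high precision are needed.

**Table 1.** Regret over $T$ episodes with $A$ actions and horizon $H$. Here $\lambda$ is the margin in Assumption 1, and $\tilde O$ hides logarithmic factors. The first two rows also omit problem-dependent constants.

| Environment | Costs | Actions | Regret |
|---|---|---|---|
| tabular, $H=1$ | unknown | observed | $\tilde O(T^{2/3})$ [1] |
| tabular, $S$ states, mixing | known | observed | $\tilde O(\mathrm{poly}(S)\sqrt T)$ [1] |
| any class of $N$ models | unknown | observed | $O(\sqrt{AH(A+H)T\log N})$, Theorem 1 |
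| any class of $N$ models | unknown | hidden | $\tilde O(A\lambda^{-3/2}\sqrt{T\log N})$, Theorem 1 |
| any Lipschitz class, $d$ parameters | unknown | hidden | $\tilde O(A\lambda^{-3/2}d\sqrt T)$, Theorem 1 |
| some class of $N$ models | known | observed | $\Omega(\sqrt{T\log N})$, Theorem 2 |

**Related Work.** The closest work is [1]. We take from it the model and the insight that an informed agent's choices reveal parameters exponentially faster than samples do. Our Assumption 1 is a version, with a margin, of the assumptions behind its $T^{2/3}$ bound. Its $\sqrt T$ bound replaces preliminary contracts by known costs and volume conditions.

Bollini et al. [2] show that Markov contracts can be suboptimal, and they plan over the randomized history-dependent contracts that we use. Ivanov et al. [3] study subgame-perfect contracts. Gan et al. [4] obtain $\tilde O(T^{2/3})$ regret in a tabular principal-agent model, and Yılmaz et al. [5] consider an agent whose model is wrong. One-step contracts without preliminary knowledge are studied in [6, 7, 8], where the minimax exponent for $m$ outcomes and unrestricted agents is $m/(m+1)$ [8].

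RL with function approximation relies on structural complexity measures [13, 14, 15], as does its extension to quantal-response followers [16]. To our knowledge, no earlier result learns optimal dynamic contracts in an arbitrary model class.

Several works recover a world model from an agent's choices [19, 20, 21], in some cases by reading his first action as the answer to a question. Their goals or rewards may depend on actions, and they involve no private costs or regret.

We borrow three tools. Optimistic posterior sampling and its decoupling argument are due to Zhang [17] and Agarwal and Zhang [18]. Tilting a contract toward the reward comes from Dütting et al. [9]; see also [2, 6]. Querying against a majority vote is classical in exact learning [22]. Earlier searches for best-response regions [10, 11] depend on the dimension.

## 2 Problem Formulation

### 2.1 The Principal-Agent Markov Decision Process

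The states form finite layers $\mathcal S_1,\dots,\mathcal S_{H+1}$ of arbitrary size, and there are $A\ge2$ actions. For each $s\in\mathcal S_h$ with $h\le H$ and each action $a$, a *model* $M$ specifies a distribution $P_M(s,a)$ on $\mathcal S_{h+1}$ and a cost $c_M(s,a)\in[0,1]$. As in [1, 2], every state has an action of zero cost.

Following a remark in [1], realized rewards are recorded in the state. The principal's total reward is thus a known function $R\in[0,1]$ of the state sequence. Her expected rewards are unknown because the transitions are.

The total payment in an episode lies in $[0,1]$. Both parties are risk neutral and do not discount, so it can be paid at the end. This covers the Markov contracts of [1] with per-step cap $\eta$, after dividing all amounts by $H\max\{1,\eta\}$.

### 2.2 Contracts and Their Values

Contracts are defined backward in time.

- A *contract* at a terminal state is a payment in $[0,1]$.
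- An *offer* $x$ at $s\in\mathcal S_h$ assigns a contract $x(s')$ to each $s'\in\mathcal S_{h+1}$.
- A *contract* $\ell$ at $s\in\mathcal S_h$ is a finitely supported lottery over offers. It is drawn publicly before the agent acts at $s$.

Payments never depend on actions. The agent's value $U_M$ of a terminal contract is the payment, and otherwise
$$W_M(s,a;x)=\sum_{s'}P_M(s'|s,a)\,U_M(x(s'))-c_M(s,a),\qquad U_M(\ell)=\mathbb E_{x\sim\ell}\max_aW_M(s,a;x).$$
Thus $U_M\in[0,1]$. Let $V_M(\ell)$ be the principal's expected reward minus payment under the best response she most prefers. Let $V_M^*(s)$ be its supremum over contracts at $s\in\mathcal S_1$.

When the state is clear, we write
$$g^M_{ab}(x)=W_M(s,a;x)-W_M(s,b;x),\qquad \mathrm{BR}^u_M(x)=\{a: g^M_{ab}(x)\ge-u\ \text{ for all } b\}.$$
Let $a_M(x)$ be the first action in $\mathrm{BR}^0_M(x)$. Action $a$ has *margin* $u$ at $x$ if $g^M_{ab}(x)\ge u$ for all $b\ne a$.

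The offers at a state form a convex set. The offer $(1-r)x+ry$ mixes the two lotteries at each successor, or averages the two payments at the last step. We use the following fact throughout.

> The functions $W_M(s,a;\cdot)$ and $g^M_{ab}$ are affine. Mixing in any offer with weight $r$ changes $W_M$ by at most $r$ and $g^M_{ab}$ by at most $2r$.

### 2.3 The Contractual Reinforcement Learning Problem

The principal knows a class $\mathcal M$ that contains the true model $M^\dagger$. In episode $t$ she sees an initial state $s_1^t$, which an adaptive adversary may choose, and posts a contract. She observes the states and the drawn offers. We treat both *observed actions*, as in [1], and *hidden actions*.

As in [1], the agent knows $M^\dagger$ and cares only about the current episode. He is *$\delta$-rational* if he always picks an action in $\mathrm{BR}^\delta_{M^\dagger}(x)$, with an arbitrary choice within that set. The agent of [1] has $\delta=0$. For $T\ge2$, the regret is
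$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big[V^*_{M^\dagger}(s^t_1)-(R_t-\text{payment}_t)\Big].$$

**Assumption 1 (Preliminary Contracts).** The principal knows $\lambda\in(0,1]$ and, for every nonterminal state and action $a$, an offer $z_a$ at which $a$ has margin $\lambda$ in every $M\in\mathcal M$.

These offers may be very unprofitable. For example, if the next state includes a sufficiently informative signal of the action, $z_a$ can pay the maximum whenever the signal reads $a$. Since $g^M_{ab}(z_a)-g^M_{ab}(z_b)\ge2\lambda$, the assumption implies
$$\|P_M(s,a)-P_M(s,b)\|_1\ge2\lambda\qquad(a\ne b).\tag{1}$$

The size of the class is measured by its covering number $N(r)$, assumed finite, with centers in $\mathcal M$ and distance
$$\mathrm{dist}(M,M')=\max_{s,a}\big\{\|P_M(s,a)-P_{M'}(s,a)\|_1+|c_M(s,a)-c_{M'}(s,a)|\big\}.$$
Backward induction gives, for all offers and contracts,
$$|W_M-W_{M'}|\le H\,\mathrm{dist}(M,M'),\qquad |U_M-U_{M'}|\le H\,\mathrm{dist}(M,M').\tag{2}$$

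We fix the following precisions, without optimizing the exponents:
$$\theta=\frac{\lambda}{100AHT},\quad \epsilon=\theta^3,\quad K=\lceil\theta^{-18}\rceil N(\theta^8)^2,\quad \sigma=\frac{\theta^{14}}K,\quad u=2\sigma,\quad \delta_0=\theta^3\sigma .$$

## 3 Warm-up: What a Single Decision Reveals

**Example 1 (A leaf that the agent avoids).** For $H-1$ steps, three free actions move deterministically down a ternary tree with $N=3^{H-1}$ leaves. At a leaf, the last action produces an outcome in $\{0,1,2\}$. Outcome 1 has reward 1 and the others have reward 0. The actions at a leaf are:

- *idle*, which is free and gives outcome 0;
- *work*, which costs $1/4$ and gives outcome 1;
- *fake*, which is free and has outcome distribution $(0,\frac12,\frac12)$.

In model $M_i$, faking at leaf $i$ has distribution $(\frac12,\frac14,\frac14)$ instead. Assumption 1 holds with $\lambda=1/4$: pay 1 for the child or outcome associated with the desired action.

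Inducing work costs $1/2$ at an ordinary leaf and $1/3$ at leaf $i$. The principal can therefore earn $1/2$ at an ordinary leaf and $2/3$ at leaf $i$. Yet faking at leaf $i$ is a mixture of ordinary faking and idling, so no offer is worth more to the agent there than at an ordinary leaf.

His reluctance is informative. After his first move into a given subtree, let the principal draw a leaf from a set $E$ in that subtree and pay 1 only for outcome 2 at that leaf. The move is worth $1/2$ to him if $i\notin E$, and slightly less otherwise. If the other moves lead to a sure payment between these two values, his first action tells her whether $i\in E$.

In general the principal cannot build such a clean question, since she knows neither the transitions nor the costs and may never see a state twice. The next two lemmas do without it. Fix a nonterminal state $s$. We abbreviate the index $M^*$ by $*$.

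**Definition 1.** Models $M$ and $M'$ *agree at $s$* if $\mathrm{BR}^0_M(x)\subseteq\mathrm{BR}^\epsilon_{M'}(x)$ and $\mathrm{BR}^0_{M'}(x)\subseteq\mathrm{BR}^\epsilon_M(x)$ for every offer $x$ at $s$.

**Lemma 1 (Dimension-Free Search).** For every finitely supported distribution $\nu$ on $\mathcal M$, there is a finitely supported random offer $X$ at $s$ with the following property. For any $M^*\in\mathcal M$ and any $G\subseteq\mathcal M$ with $\nu(G)\ge9/10$, let
$$e(x)=\min_{a\in\mathrm{BR}^u_*(x)}\nu\{M\in G: a\notin\mathrm{BR}^u_M(x)\}.$$
Then
$$\mathbb E\,e(X)\ \ge\ \frac{1}{15A^2}\,\nu\{M\in G: M\text{ disagrees with }M^*\text{ at }s\}.$$

We call $X$ the *search offer* for $(s,\nu)$. In expectation, the answer to this one offer refutes a mass of models proportional to the mass that mispredicts the agent at *any* offer.

Next, define the part of the transition that the agent cannot influence:
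$$P^\wedge(s'|s)=\min_aP_*(s'|s,a).$$

**Lemma 2 (Choices Certify Continuation Values).** If $M$ and $M^*$ agree at $s$, then for every offer $x$ at $s$ and every action $a$,
$$\sum_{s'}\big(P_*(s'|s,a)-P^\wedge(s'|s)\big)\,\big|U_M(x(s'))-U_*(x(s'))\big|\ \le\ \frac{18A^2\epsilon}\lambda .$$

The values in Lemma 2 depend on the whole future of the process. A model that predicts one decision correctly is therefore accurate about everything that decision influences, including states that have never been visited. Appendix A proves both lemmas.

## 4 The Complexity of Contractual Reinforcement Learning in General Model Classes

Let $\kappa=2$ if actions are observed and $\kappa=\lambda$ if they are hidden. Define
$$L=\min\{H,\lceil\lambda^{-1}\log T\rceil\},\qquad \Gamma=\frac{A^2L}{\kappa^2}+AL^2,\qquad D=1+\log N(\delta_0/H).$$

**Theorem 1.** Under Assumption 1, for every class $\mathcal M$ and every $\delta_0$-rational agent, Algorithm 1 below has
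$$\mathrm{Reg}(T)=O\big(\sqrt{\Gamma DT}\big),$$
where the implied constant is absolute.

For a finite class, $D\le1+\log|\mathcal M|$ and $\delta_0\ge\theta^{35}/(2|\mathcal M|^2)$.

If $N(r)\le(\Lambda/r)^d$ for $r\le1$, then $D=O(d^2\log(\Lambda AHT/\lambda))$. This covers any class with a Lipschitz parametrization by a bounded subset of $\mathbb R^d$, such as tabular models, linear mixtures, and neural networks with bounded weights. These estimates give the upper bounds in Table 1.

The algorithm uses two operations on contracts.

**Smoothing.** Given offers $w_1,\dots,w_k$ and a weight $r\in(0,1]$, draw $\xi_1,\dots,\xi_k$ independently and uniformly from $\{1/n,2/n,\dots,1\}$, where $n=\lceil\theta^{-2}\rceil$. The associated *jitter* is the random affine map
$$J(y)=\Big(1-\frac rk\sum_i\xi_i\Big)y+\frac rk\sum_i\xi_iw_i .$$
Let $J_0$ be the jitter built from the preliminary offers $(z_a)_a$ with weight $\sigma$. Its purpose is to make near ties unlikely.

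The operation $\mathrm{Sm}$ applies $J_0$ at every step. Formally, it leaves payments unchanged and acts on an offer successor by successor. It maps a lottery $\ell$ to the law of $\mathrm{Sm}(J_0(x))$, where $x\sim\ell$ and $J_0$ is independent of $x$. By backward induction, $\mathrm{Sm}$ is affine and changes $U_M$ and $W_M$ by at most $H\sigma$. We call the contracts in its image *smooth*.

**Tilting.** For a contract $\ell$ at an initial state, let $\ell^\theta$ replace each final payment $p$ by $(1-\theta)p+\theta R$. Define the *slope*
$$\partial_M(\ell)=\frac{U_M(\ell^\theta)-U_M(\ell)}\theta\in[-1,1].$$
Under $\ell^\theta$, the agent can reuse any best response to $\ell$. Hence $\partial_M(\ell)\ge V_M(\ell)$.

For each $M$ and $s_1$, choose a smooth contract $\ell_M$ whose slope in $M$ is within $\theta$ of the supremum over smooth contracts. Write $v_M(s_1)=\partial_M(\ell_M)$.

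> **Algorithm 1: Optimistic Posterior Sampling with Probes**
>
> Let $\nu_1$ be uniform on a smallest $(\delta_0/H)$-cover $\mathcal N$ of $\mathcal M$. Set $\gamma=\sqrt{D/(2000\,\Gamma T)}$ and $q=\min\{\frac12,\,960\gamma A^2L/\kappa^2\}$. In episode $t$:
>
> 1. Observe $s_1$ and draw $h$ uniformly from $\{1,\dots,L\}$.
> 2. With probability $1-q$, *exploit*. Draw $M\sim\nu_t$ and post $\ell_M^\theta$.
> 3. Otherwise, *probe*. Post the contract that has no randomness before step $h$ and draws the offer $J_0(Y)$ on arrival at $s\in\mathcal S_h$. With probability $\frac12$, $Y$ is the search offer for $(s,\nu_t)$. Otherwise $Y$ is a uniformly random preliminary offer.
> 4. Let $x_h$ be the offer drawn at step $h$. Let $o=(a_h,s_{h+1})$ if actions are observed, and $o=s_{h+1}$ otherwise. Update
> $$\nu_{t+1}(M)\ \propto\ \nu_t(M)\,e^{\gamma v_M(s_1)}\sqrt{p_M(o\mid s_h,x_h)},$$
> where $p_M(\cdot\mid s,x)$ is the law of $o$ in model $M$ when the agent plays $a_M(x)$. If all weights vanish, keep $\nu_t$.

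**Why no exploration condition is needed.** Fix $M^*$ and $s_1$. Set $\rho(s_1)=1$, set $\rho=0$ on the rest of $\mathcal S_1$, and let
$$\rho(s')=\sum_s\rho(s)P^\wedge(s'|s).$$
Under every contract and every behavior of the agent, state $s$ is visited with probability at least $\rho(s)$. By (1), layer $h$ has $\rho$-mass at most $(1-\lambda)^{h-1}$.

Suppose the agent plays $a_*$ against $\ell^\theta$. Weight each history by the product of its lottery probabilities and its $P^\wedge$-transitions. Let $\rho_\ell(s,a)$ be the total weight of histories that end in an offer at $s$ to which he responds with $a$. Then $\sum_a\rho_\ell(s,a)=\rho(s)$, and $\rho_\ell(s,a)$ is at most the probability of $(s,a)$ in $M^*$.

Write $\Delta_M(s,a)=\|P_M(s,a)-P_*(s,a)\|_1$. Let $\mathrm{err}_M(s,a)$ equal $\Delta_M(s,a)$ if $M$ agrees with $M^*$ at $s$, and 2 otherwise.

**Lemma 3 (Simulation on the Common Part).** For every contract $\ell$ at $s_1$ and every $M\in\mathcal M$, the principal's expected payoff from $\ell^\theta$ in $M^*$, when the agent plays $a_*$, is at least
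$$\partial_M(\ell)-\frac4T-\sum_{h\le L}\ \sum_{s\in\mathcal S_h}\sum_a\rho_\ell(s,a)\,\mathrm{err}_M(s,a).$$

The usual simulation lemma weights errors by the state distribution of the policy being evaluated. Structural conditions are then needed to compare different policies. Here the state weights $\rho$ are the same for all contracts, so only a contextual-bandit argument remains.

**Lower bounds.** The following results hold even when costs are known and actions are observed.

**Theorem 2.** For every $1\le k\le T$, there is a class of $2^k$ models with $H=1$, $A=2$ and $\lambda=1/8$ on which every algorithm has worst-case regret at least $\sqrt{kT}/100$ against a $0$-rational agent.

**Theorem 3.** On the class of Example 1, with $N=3^{H-1}$, each of the following holds for some model in the class.

- **(a) Direct control.** A learner who chooses the actions herself for $t$ episodes, and then outputs a contract, is within $1/12$ of optimal with probability at most $(t+24)/N$.
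- **(b) No lotteries.** A principal who posts only contracts without lotteries has regret at least $\frac1{12}\min\{T,\lfloor N/2\rfloor\}$ against some $0$-rational agent.
- **(c) An imprecise agent.** For $\delta\in(0,1)$, every principal has regret at least $\frac1{12}\min\{T,\lfloor\delta N/(2H)\rfloor\}$ against some $\delta$-rational agent.

Moreover:

- **(d) No preliminary contracts.** For every $N$, there is a class of $N$ models with $H=1$ and $A=3$ in which each model separately satisfies Assumption 1 with $\lambda=1/8$, but every principal has worst-case regret at least $\frac1{20}\min\{T,\lfloor N/800\rfloor\}$.

On Example 1, Theorem 1 gives regret $O(\sqrt{HT}\log T)$. After $\tilde O(H)$ episodes with a $0$-rational agent, a random one of the posted contracts is therefore within $1/12$ of optimal with probability $0.9$. Together with (a), this is the exponential separation between delegation and control. Part (c) shows that the tolerance $\delta_0$ must shrink polynomially with $|\mathcal M|$.

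## 5 Conclusion

Given preliminary contracts and a precise, informed agent, the regret of contractual RL is controlled by the size of the model class and does not depend on how hard the class is to explore. The agent's choices reveal what he can influence, and ordinary sampling reveals the rest. It remains open to find the optimal dependence on $A$, $\lambda$ and $d$, to obtain an oracle-efficient algorithm, and to characterize the classes that stay learnable with a less precise agent.

## A Proofs in Section 3

### A.1 An Anti-Concentration Bound

**Lemma 4.** Let $J$ be the jitter of Section 4 with offers $w_1,\dots,w_k$ and weight $r$. Let $f$ be affine with $\max_i|f(w_i)|\ge\omega>0$. For every offer $y$ and every $\tau>0$,
$$\Pr\big(|f(J(y))|\le\tau\big)\le\frac{6k\tau}{r\omega}+\theta^2 .$$

*Proof.* We may assume $\tau\le\omega/3$, since otherwise the bound exceeds 1. We have
$$f(J(y))=f(y)+\frac rk\sum_i\xi_i\big(f(w_i)-f(y)\big).$$
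Suppose $|f(w_i)-f(y)|\ge\omega/3$ for some $i$, and condition on the other variables. The event confines $\xi_i$ to an interval of length at most $6k\tau/(r\omega)$. Its probability is at most this length plus $1/n$.

Otherwise $|f(y)|>2\omega/3$, so $|f(J(y))|>\omega/3$ and the event is impossible. ∎

### A.2 Proof of Lemma 1

Say that answer $a$ at $x$ *refutes* $M$ if $a\notin\mathrm{BR}^u_M(x)$. Define the consensus regions
$$C_a=\big\{x:\ \nu\{M:a\in\mathrm{BR}^u_M(x)\}\ge4/5\big\}.$$
If some offer $x$ lies in no $C_a$, every answer at $x$ refutes mass more than $1/5$. Then $e(x)\ge1/10$, and we take $X=x$.

Assume from now on that the regions cover all offers. Each region meets each segment in a closed set, because $\nu$ has finite support. Put
$$\alpha=\theta^5,\qquad\omega=\theta^7,\qquad r=3u/\lambda,\qquad u'=u+2r\le14\sigma/\lambda.$$

**Witnesses.** Let $\mathcal F$ consist of the functions $m\,g^M_{ab}+m'g^{M'}_{ab}$, over all $M,M'\in\mathcal M$, all pairs $(a,b)$, and all $m,m'\in[-2,2]$.

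Round $M,M'$ to a $\theta^8$-cover, and round $m,m'$ to within $\theta^8$ on a grid. By (2), this changes the function by at most $12H\theta^8\le\omega/4$. There are at most $9A^2\theta^{-16}N(\theta^8)^2\le K$ rounded functions.

For each rounded function, choose an offer at which its absolute value is within $\omega/4$ of its supremum. Allowing repetitions, we obtain $w_1,\dots,w_K$ such that
$$f\in\mathcal F\ \text{ and }\ \|f\|_\infty\ge\omega\quad\Longrightarrow\quad\max_i|f(w_i)|\ge\omega/4.\tag{3}$$
Let $J$ be the jitter with these offers and weight $\alpha$.

**The search offer.** Let $I_{a,x}=J([z_a,x])$ be the image of the segment $[z_a,x]$ under one draw of $J$. Call an ordered pair $(a,b)$ of distinct actions *visible* if, for some offer $x$,
$$\Pr\big(I_{a,x}\cap C_a\cap C_b\neq\emptyset\big)\ge\frac1{2A}.$$
For each visible pair, fix such an $x$. Let $Y_{ab}$ be the first point of this intersection, conditioned on the intersection being nonempty.

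Choose a visible pair uniformly, choose $c\in\{a,b\}$ uniformly, and set
$$X=(1-r)Y_{ab}+rz_c .$$
If no pair is visible, let $X$ be arbitrary. The construction depends on neither $M^*$ nor $G$.

Call $M$ and $M'$ *aligned on $(a,b)$* if, for all offers $y$,
$$|g^M_{ab}(y)|\le\frac{4|g^{M'}_{ab}(y)|+2\omega}\lambda,$$
and the same holds with $M$ and $M'$ exchanged. Let $\mathcal B$ be the set of models that are not aligned with $M^*$ on some visible pair. Note that $M^*\notin\mathcal B$.

**Step 1: models that are not aligned rarely share an indifference point.** Let $(a,b)$ be visible, with associated offer $x$. Let $M,M'$ be not aligned on $(a,b)$, and write $g=g^M_{ab}$ and $g'=g^{M'}_{ab}$. We claim that
$$\Pr\big(|g(Y_{ab})|\le u'\ \text{ and }\ |g'(Y_{ab})|\le u'\big)\le\tfrac12.\tag{4}$$

Assume the event has positive probability. Let $m=g(z_a)-g(x)$ and $m'=g'(z_a)-g'(x)$. On the event, both functions start at $\lambda-2\alpha$ or more on $I_{a,x}$ and fall to $u'$ or less. Hence $m,m'\in[\lambda/2,2]$.

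Let $f=m'g-mg'\in\mathcal F$. If $\|f\|_\infty<\omega$, the two models would be aligned. So (3) applies to $f$.

Since $f(z_a)=f(x)$, the function $f$ is constant on $I_{a,x}$. The event therefore implies $|f(J(z_a))|\le4u'$. Apply Lemma 4, and multiply by $2A$ to account for the conditioning. The probability in (4) is at most
$$2A\Big(\frac{96Ku'}{\alpha\omega}+\theta^2\Big)\le\frac{2690A\theta^2}\lambda\le\frac12 .$$

**Step 2: the search offer refutes mass proportional to $\nu(G\cap\mathcal B)$.** Fix a value $y$ of $Y_{ab}$, and write $y_c=(1-r)y+rz_c$ for $c\in\{a,b\}$.

In any model with $c\in\mathrm{BR}^u_M(y)$, action $c$ has margin $r\lambda-u=2u$ at $y_c$. Since $y\in C_c$, every answer other than $c$ at $y_c$ refutes mass at least $4/5$. At least $7/10$ of mass is then refuted within $G$.

Suppose instead that the answers attaining $e(y_a)$ and $e(y_b)$ are $a$ and $b$. A model refuted by neither answer has $g_{ab}(y_a)\ge-u$ and $g_{ab}(y_b)\le u$, and hence $|g_{ab}(y)|\le u'$. This applies in particular to $M^*$. In both cases,
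$$e(y_a)+e(y_b)\ge\tfrac7{10}\,\nu\big\{M\in G:\ \max(|g^M_{ab}(y)|,|g^*_{ab}(y)|)>u'\big\}.$$

Take expectations and use (4). There are at most $2A^2$ choices of $(a,b,c)$, so
$$\mathbb E\,e(X)\ge\frac7{40A^2}\,\nu(G\cap\mathcal B).\tag{5}$$
If $\nu(\mathcal B)\ge1/2$, the right side is at least $7/(100A^2)\ge1/(15A^2)$, and the lemma follows. Otherwise, by (5), it suffices to show that every model outside $\mathcal B$ agrees with $M^*$.

**Step 3: if $\nu(\mathcal B)<1/2$, all models outside $\mathcal B$ agree.** Let $(a,b)$ be visible and let $y\in C_a\cap C_b$. Models of total mass at least $3/5$ have $|g_{ab}(y)|\le u$, so one of them lies outside $\mathcal B$. Alignment gives $|g^*_{ab}(y)|\le6\omega/\lambda$. A second use of alignment gives
$$|g^M_{ab}(y)|\le26\omega/\lambda^2\le\alpha\qquad\text{for all }M\notin\mathcal B.\tag{6}$$

Suppose action $a$ has margin $4\alpha$ at an offer $x$ in some $M\notin\mathcal B$. Then it has margin $2\alpha$ on all of $I_{a,x}$. By (6), this segment misses $C_a\cap C_b$ whenever $(a,b)$ is visible. By a union bound over the pairs that are not visible, it misses $C_a\cap C_b$ for every $b\ne a$ with probability greater than $1/2$.

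On that event, $C_a$ and $\bigcup_{b\ne a}C_b$ partition the segment into two closed sets. The segment is connected and starts at $J(z_a)\in C_a$, so it lies in $C_a$ and meets no other region.

Thus, with probability greater than $1/2$, $C_a$ is the only region containing $J(x)$. For a given $x$, at most one action can have this property. We conclude:

> (∗) No offer gives margin $4\alpha$ to two different actions in two models outside $\mathcal B$.

Finally, let $M,M'\notin\mathcal B$, and suppose $a\in\mathrm{BR}^0_M(x)\setminus\mathrm{BR}^\epsilon_{M'}(x)$. At $x'=(1-\frac\epsilon2)x+\frac\epsilon2z_a$, action $a$ has margin $\epsilon\lambda/2$ in $M$ and is still not optimal in $M'$.

Let $b\ne a$ be optimal at $x'$ in $M'$, and mix $z_b$ into $x'$ with weight $4\alpha/\lambda$. At the resulting offer, $b$ has margin $4\alpha$ in $M'$, while $a$ has margin $\epsilon\lambda/2-8\alpha/\lambda\ge4\alpha$ in $M$. This contradicts (∗). ∎

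### A.3 Proof of Lemma 2

We construct two offers that $M$ cannot distinguish and compare them in $M^*$.

Write $\phi(s')=U_*(x(s'))-U_M(x(s'))$. Let $\bar x$ be the offer that, after successor $s'$, pays the sure amount $U_M(x(s'))$. Every state has a free action, so a sure payment is worth its face value in every model.

Fix a set $E$ of successors. Let $x_E$ equal $x$ on $E$ and $\bar x$ elsewhere. For an offer $y$, put
$$y'=(1-\tfrac\lambda3)y+\tfrac\lambda3x_E,\qquad y''=(1-\tfrac\lambda3)y+\tfrac\lambda3\bar x .$$
For every action $b$, we have $W_M(s,b;y')=W_M(s,b;y'')$, whereas
$$W_*(s,b;y')-W_*(s,b;y'')=\tfrac\lambda3t_b,\qquad\text{where }t_b=\sum_{s'\in E}P_*(s'|s,b)\,\phi(s').$$

Let $b(y)$ be optimal in $M$ at $y'$, and hence also at $y''$. By agreement, it is $\epsilon$-optimal in $M^*$ at both offers. Therefore
$$F(y)=\max_cW_*(s,c;y')-\max_cW_*(s,c;y'')$$
is within $\epsilon$ of $\frac\lambda3t_{b(y)}$. Also $b(z_c)=c$ for every $c$, because a margin of $\lambda/3$ remains after mixing.

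The function $F$ is continuous on $[z_a,z_b]$. Its image is an interval covered by $A$ intervals of length $2\epsilon$. Hence
$$\tfrac\lambda3|t_a-t_b|\le2A\epsilon+2\epsilon\le3A\epsilon.$$

Apply this with $E$ the set where $(P_*(s'|s,a)-P_*(s'|s,b))\phi(s')>0$, and then with its complement. We obtain
$$\sum_{s'}|P_*(s'|s,a)-P_*(s'|s,b)|\,|\phi(s')|\le18A\epsilon/\lambda.$$
Summing over $b$ proves the lemma, since $P_*(s'|s,a)-P^\wedge(s'|s)\le\sum_b|P_*(s'|s,a)-P_*(s'|s,b)|$. ∎

## B Proofs in Section 4

### B.1 Proof of Lemma 3

The contracts $\ell$ and $\ell^\theta$ have the same tree of histories. At a node $\mathsf n$ of this tree, define two quantities.

- $\partial_M(\mathsf n)$ is the agent's optimal continuation value in $M$ under $\ell^\theta$, minus that under $\ell$, divided by $\theta$.
- $j(\mathsf n)$ is the expectation of $R-p$ starting from $\mathsf n$, in $M^*$, when the agent plays $a_*$ against $\ell^\theta$. Here $p$ is the untilted payment.

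Both lie in $[-1,1]$, and they coincide at terminal nodes. The principal's payoff is $(1-\theta)j(\text{root})\ge j(\text{root})-1/T$.

In $M^*$, the agent's strategy is optimal under $\ell^\theta$ and is also available under $\ell$. Hence $j\ge\partial_*$ at every node.

Let $\psi=\max\{\partial_M-j,0\}\le2$. Where a lottery is drawn, $\psi$ is at most its average over the offers, by convexity.

Now consider a node $\mathsf n$ at which an offer has been drawn at state $s$ and the agent plays $a$. Dot products below range over the children of $\mathsf n$.

Suppose $M$ agrees with $M^*$ at $s$. In $M$, action $a$ is $\epsilon$-optimal for the tilted offer and is available for the untilted one. So
$$\partial_M(\mathsf n)\le P_M(s,a)\cdot\partial_M+\frac\epsilon\theta\le P_*(s,a)\cdot\partial_M+\Delta_M(s,a)+\frac\epsilon\theta .$$
We also have $j(\mathsf n)=P_*(s,a)\cdot j$. Write $P_*(s,a)=P^\wedge(\cdot|s)+Q$ with $Q\ge0$. Using $j\ge\partial_*$, and applying Lemma 2 to both the tilted and the untilted offer,
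$$Q\cdot(\partial_M-j)\le Q\cdot|\partial_M-\partial_*|\le\frac{36A^2\epsilon}{\lambda\theta}.$$
Combining these bounds gives
$$\psi(\mathsf n)\le\mathrm{err}_M(s,a)+\frac{37A^2\theta^2}\lambda+P^\wedge(\cdot|s)\cdot\psi .$$
If the models disagree at $s$, this inequality is trivial, because $\mathrm{err}_M=2$.

Unroll it for $L$ steps. The middle terms total at most $37HA^2\theta^2/\lambda\le1/T$. The remainder is zero if $L=H$, and at most $2(1-\lambda)^L\le2/T$ otherwise. ∎

### B.2 Proof of Theorem 1

The regret is at most $2T$, so we may assume $T\ge2000\,\Gamma D$. Then $\gamma\le1/4$ and $q=960\gamma A^2L/\kappa^2\le1/2$.

**Step 1: replacing the true model by a point of the cover.** Choose $M^*\in\mathcal N$ within $\delta_0/H$ of $M^\dagger$. By (2), the bound on smoothing, and $\partial_{M^\dagger}\ge V_{M^\dagger}$,
$$v_*(s_1)\ge V^*_{M^\dagger}(s_1)-\theta-\frac{2(H\sigma+\delta_0)}\theta\ge V^*_{M^\dagger}(s_1)-\frac1T.\tag{7}$$

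Call a step *jittered* if it belongs to an exploiting episode or is step $h$ of a probe. In the *ideal process*, transitions follow $M^*$ and the agent plays $a_*$ at every jittered step. Everything else is unchanged.

By (2), the real agent always plays in $\mathrm{BR}^{3\delta_0}_*$. He therefore plays $a_*$ unless $|g^*_{ab}|\le3\delta_0$ for some $a\ne b$.

Given the past, the offer at a jittered step has the law of $\Psi(J_0(x))$, with $J_0$ independent of $x$. In a probe, $\Psi$ is the identity. In an exploiting episode, $\Psi$ is smoothing followed by tilting. In both cases $g^*_{ab}\circ\Psi$ is affine, and its value at $z_a$ is at least $\lambda-2(H\sigma+\theta)\ge\lambda/2$.

By Lemma 4, a given pair is nearly tied with probability at most
$$\frac{36A\delta_0}{\sigma\lambda}+\theta^2\le2\theta^2.$$
The real and ideal processes can thus be coupled to coincide except with probability $A^2HT\theta^2+T\delta_0\le2/T$. Their regrets differ by $O(1)$, and we analyze the ideal process.

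Fix an episode, and condition on the past and on $s_1$. Write $\nu=\nu_t$, and let $\mathbb E_M$ denote expectation over $M\sim\nu$. Sums over $s$ range over the first $L$ layers.

Call $M$ *far at $s$* if $\max_a\Delta_M(s,a)>\kappa$. This never happens when actions are observed. Call $M$ *bad at $s$* if it is far or disagrees with $M^*$ there. Let $\tilde\Delta_M(s,a)$ be zero if $M$ is bad at $s$, and $\Delta_M(s,a)$ otherwise.

With $\rho_M=\rho_{\ell_M}$ and $\bar\rho=\mathbb E_M\rho_M$, define
$$B=\sum_s\rho(s)\,\nu\{M\text{ is bad at }s\},\qquad \Sigma=\sum_{s,a}\bar\rho(s,a)\,\mathbb E_M\tilde\Delta_M(s,a)^2 .$$

**Step 2: the regret of one episode.** Since $\rho_M(s,a)\le\rho(s)$, we have $\mathbb E_M\rho_M(s,a)^2\le\rho(s)\bar\rho(s,a)$. By Cauchy–Schwarz, omitting terms with $\bar\rho=0$,
$$\mathbb E_M\sum_{s,a}\rho_M(s,a)\tilde\Delta_M(s,a)\le\Big(\sum_{s,a}\frac{\mathbb E_M\rho_M(s,a)^2}{\bar\rho(s,a)}\Big)^{1/2}\Sigma^{1/2}\le\sqrt{AL\Sigma}.$$
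We have $\mathrm{err}_M\le2\cdot\mathbf 1\{M\text{ is bad}\}+\tilde\Delta_M$, and a probe lowers the payoff by at most 2. By Lemma 3 and (7), the expected regret of the episode is at most
$$2q+\frac5T+v_*-\mathbb E_Mv_M+2B+\sqrt{AL\Sigma}.\tag{8}$$

**Step 3: the information in one episode.** Define
$$I_M=1-\mathbb E\sqrt{p_M(o)/p_*(o)}\in[0,1],\qquad I=\mathbb E_MI_M,$$
where the first expectation is over the episode and the conditioning on $(s_h,x_h)$ is suppressed. The standard comparison between Hellinger and total variation distance gives $I_M\ge\frac18\mathbb E\|p_M-p_*\|_1^2$.

Consider an offer $x$ at $s$, and let $a=a_*(x)$ and $b=a_M(x)$.

- If $b=a$, then $\|p_M-p_*\|_1=\Delta_M(s,a)$.
- If $b\ne a$ and $M$ is not far, then $\|p_M-p_*\|_1\ge\kappa$. With observed actions the distance is 2. With hidden actions, (1) gives $\|P_M(s,b)-P_*(s,a)\|_1\ge2\lambda-\Delta_M(s,b)\ge\lambda$.

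In particular, $\|p_M-p_*\|_1\ge\tilde\Delta_M(s,a)$ always holds. An exploiting episode visits $(s,a)$ with probability at least $\bar\rho(s,a)$. Exploitation therefore contributes at least $(1-q)\Sigma/(8L)\ge\Sigma/(16L)$ to $I$.

Next consider a probe that reaches $s$ at step $h$. Let $G$ be the set of models that are not far at $s$.

At $J_0(z_a)$ every model plays $a$. So a random preliminary offer gives
$$\mathbb E\,\mathbb E_M\|p_M-p_*\|_1^2\ge\frac{\kappa^2}{A}\,\nu(G^c).$$

For the search offer $X$, the jitter changes each $g^M_{ab}$ by at most $2\sigma=u$. Hence $a_M(J_0(X))\in\mathrm{BR}^u_M(X)$ for every $M$, including $M^*$. The models in $G$ that predict the wrong action thus have mass at least $e(X)$. If $\nu(G)\ge9/10$, Lemma 1 gives
$$\mathbb E\,\mathbb E_M\|p_M-p_*\|_1^2\ge\frac{\kappa^2}{15A^2}\,\nu\{M\in G: M\text{ disagrees with }M^*\text{ at }s\}.$$

The average over the two kinds of probe is therefore at least $\frac{\kappa^2}{30A^2}\nu\{M\text{ is bad at }s\}$. If $\nu(G)<9/10$, the preliminary offers alone give this bound.

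A probe of the layer of $s$ reaches $s$ with probability at least $\rho(s)$, whatever the agent does earlier. Altogether,
$$I\ge\frac{q\kappa^2}{240A^2L}B+\frac\Sigma{16L}=4\gamma B+\frac\Sigma{16L}.$$
Since $\sqrt{AL\Sigma}\le\Sigma/(32\gamma L)+8\gamma AL^2$, it follows that
$$2B+\sqrt{AL\Sigma}\le\frac I{2\gamma}+8\gamma AL^2.\tag{9}$$

**Step 4: the potential.** This step follows [17, 18]. Let $\Phi_t=-\log\nu_t(M^*)$, so that $\Phi_t\ge0$ and $\Phi_1\le D$. Put $\zeta_M=\gamma(v_M-v_*)$, so that $|\zeta_M|\le2\gamma\le1/2$. The update rule gives
$$\Phi_{t+1}-\Phi_t=\log\mathbb E_M\Big[e^{\zeta_M}\sqrt{p_M(o)/p_*(o)}\Big].$$
Use $\log y\le y-1$, together with $\frac12\le e^\zeta\le1+\zeta+\zeta^2$ for $|\zeta|\le\frac12$. Then
$$\mathbb E[\Phi_{t+1}-\Phi_t]\le\mathbb E_M\big[e^{\zeta_M}(1-I_M)\big]-1\le\gamma(\mathbb E_Mv_M-v_*)+4\gamma^2-\frac I2.\tag{10}$$

By (8), (9) and (10), the expected regret of the episode is at most
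$$\frac{\mathbb E[\Phi_t-\Phi_{t+1}]}\gamma+2q+8\gamma AL^2+4\gamma+\frac5T\ \le\ \frac{\mathbb E[\Phi_t-\Phi_{t+1}]}\gamma+2000\,\gamma\Gamma+\frac5T .$$
Summing over episodes gives
$$\mathrm{Reg}(T)\le\frac D\gamma+2000\,\gamma\Gamma T+O(1)=O(\sqrt{\Gamma DT}).\qquad∎$$

### B.3 Proof of Theorem 2

There are $k$ initial states, each presented $n=\lfloor T/k\rfloor$ times. Any remaining episodes come last and have nonnegative expected regret.

State $i$ has an unknown sign $\beta_i\in\{\pm1\}$. The outcomes $0,1,2$ have rewards $0,1,1$. With $\Delta=1/(16\sqrt n)$, the two actions are:

- *idle*, with cost $0$ and distribution $(\frac34,\ \frac18+\beta_i\Delta,\ \frac18-\beta_i\Delta)$;
- *work*, with cost $\frac18$ and distribution $(\frac14,\ \frac38+\beta_i\Delta,\ \frac38-\beta_i\Delta)$.

Paying nothing and paying the whole reward are preliminary offers with margin $1/8$.

Under either sign, work is a best response exactly when $x_1+x_2-2x_0\ge1/2$. Let the agent work whenever this holds, so that his action reveals nothing about the sign.

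Paying $1/2$ on the less likely of outcomes 1 and 2 earns $9/16+\Delta/2$. Any fixed offer earns at most $9/16$ on average over the two signs. Its regrets under the two signs are therefore nonnegative and sum to at least $\Delta$.

Consider two models that differ only in $\beta_i$. Each visit to state $i$ contributes at most $128\Delta^2$ to their KL divergence, by the $\chi^2$ bound. The total is at most $1/2$. By Pinsker's inequality, the two laws of the transcript are within total variation distance $1/2$.

At each visit to $i$, the expected regrets in the two models thus sum to at least $\Delta/2$. Averaging over all sign vectors, the regret is at least $kn\Delta/4=k\sqrt n/64\ge\sqrt{kT}/100$. ∎

### B.4 Proof of Theorem 3

Let $M_0$ be the model of Example 1 in which every leaf is ordinary. The *null agent* plays $a_{M_0}$. Let $\pi_i$ be the probability that he reaches leaf $i$ from a given node of a contract, so that $\sum_i\pi_i=1$.

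Faking at leaf $i$ in $M_i$ is a mixture of two free actions of $M_0$. By backward induction, $W_{M_i}\le W_{M_0}$ everywhere. Conversely, following the null agent's strategy in $M_i$ loses at most $\pi_i$ relative to its value in $M_0$. Hence
$$U_{M_0}(\ell)-U_{M_i}(\ell)\le\pi_i(\ell),\qquad a_{M_0}(x)\in\mathrm{BR}_{M_i}^{\pi_i(x)}(x).\tag{11}$$

Also $V^*_{M_i}=2/3$, attained by paying $1/3$ for outcome 1 at leaf $i$ and nothing otherwise.

**(a)** Fix a contract $\ell$ and a best response in $M_i$ that attains $V_{M_i}(\ell)$. An agent in $M_0$ can copy this response, with two changes at leaf $i$. He replaces faking by a fair coin between faking and idling, and he replaces working by faking.

The first change reproduces the original payoff. If $x_1$ is the payment for outcome 1, the second change gains at least
$$\tfrac12x_1-\big(x_1-\tfrac14\big)=\tfrac12\big[(1-x_1)-\tfrac12\big].$$
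The principal earns $1-x_1$ when the agent works at leaf $i$, and at most $1/2$ in expectation in every other case. So
$$U_{M_0}(\ell)-U_{M_i}(\ell)\ge\tfrac12\big(V_{M_i}(\ell)-\tfrac12\big).$$
By (11), $V_{M_i}(\ell)\ge7/12$ requires $\pi_i(\ell)\ge1/24$. This holds for at most 24 leaves.

A learner with direct control behaves identically in $M_0$ and $M_i$ until she visits leaf $i$, and she visits at most $t$ leaves. For uniformly random $i$, her success probability is at most $(t+24)/N$.

**(b) and (c)** In part (b), set $\delta=0$. In $M_i$, let the agent copy the null agent at offers with $\pi_i\le\delta$, and best respond otherwise. He is $\delta$-rational by (11), and he best responds at every leaf. The regret is therefore at least $1/6$ times the expected number of episodes that miss leaf $i$.

Run the principal against the null agent in $M_0$. Say that leaf $i$ is *touched* when $\pi_i>\delta$ at a drawn offer. An episode touches at most $H/\delta$ leaves in part (c). It touches exactly one leaf in part (b), where the path is deterministic.

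Until $i$ is touched, the run in $M_i$ can be coupled with this run and misses leaf $i$. Let $t$ be the minimum appearing in the statement. The first $t$ episodes touch at most $N/2$ leaves, so some leaf remains untouched with probability at least $1/2$. The regret in the corresponding model is at least $t/12$.

**(d)** An outcome is a pair $(\beta,w)\in\{0,1\}\times\{\pm1\}^N$, with reward $\beta$. In model $M_i$:

- action 1 is free and gives a uniform outcome;
- action 2 costs $1/4$ and gives a uniform outcome with $\beta=1$;
- action 3 costs $3/10$ and gives a uniform outcome with $\beta=1$ and $w_i=1$.

The offers $0$, $\beta(3-w_i)/4$ and $\beta(1+w_i)/2$ induce the three actions, each with margin at least $1/8$.

Paying $2/5$ when $\beta=w_i=1$ makes action 3 a best response and earns $3/5$. Any offer that induces action 1 or action 2 earns at most $1/2$.

Action 3 is weakly preferred to action 2 only if $\mathbb E_w[x(1,w)w_i]\ge1/20$, where $w$ is uniform. By Bessel's inequality, a given offer satisfies this for at most 400 indices $i$.

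Fix a tie-breaking order, and run the principal against an agent restricted to actions 1 and 2. Let $t=\min\{T,\lfloor N/800\rfloor\}$. For some $i$, with probability at least $1/2$, none of the first $t$ offers satisfies the inequality for $i$. On this event the coupled run in $M_i$ is identical and never induces action 3. Each offer that fails to induce action 3 has regret at least $1/10$, so the total regret is at least $t/20$. ∎
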